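# The Price of Hidden Contexts in Conservative Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker must often act on a forecast, without ever learning which context occurred and without falling far behind a baseline. Lin et al. modeled this as a conservative linear bandit and asserted that hiding the context adds only a constant to the regret. We determine the actual price for every class of forecasts. In dimension $d$, at a fixed safety level and up to logarithms, the minimax regret lies between $d\nu\sqrt T+G$ and $d\nu\sqrt T+d^2G$. The effective noise $\nu$ depends on the number of likely scenarios, and $G$ measures how nearly two events can tie in probability. For $m$ equally likely scenarios and noise level $\sigma$, the optimal leading term is $d\min\{1,m\sigma\}\sqrt T$, and without noise the regret is polylogarithmic in $T$. Two scenarios with nearly equal probabilities, in contrast, cost $\Omega(\sqrt{dT})$ even without noise. Finally, we prove a computational-statistical gap. Under the noisy XOR assumption, at any polynomial horizon, polynomial-time learners suffer regret $\Omega(d\sqrt T)$ on instances where $\tilde O(d^3)$ is achievable.

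## I. Introduction

Decisions in agriculture, energy and finance are usually made before the conditions that determine their outcome are known. Bandits with context distributions [2] model this by showing the learner a forecast from which a hidden context is drawn. Lin et al. [1] added the requirement that the cumulative reward stay above a fixed fraction of that of a baseline. They described the regret as the sum of three terms: the regret of linear UCB, a constant for safety, and a constant for not seeing the context.

Their analysis does not establish the third constant. The corresponding term in [1, Lemma 1] grows as the square root of the number of non-baseline rounds, and that number is $T-O(1)$. There is also an algorithmic obstacle. The algorithms of [1], [2] for hidden contexts replace each feature by its expectation, which turns all the uncertainty about the context into noise.

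The farming application of [1] suggests that this is wasteful. Suppose a season is dry or wet with equal probability, and a crop yields $0.2$ or $0.8$ accordingly. Averaging $n$ harvests estimates the mean yield to accuracy $n^{-1/2}$. Since the probabilities are known, however, one harvest of each kind determines it exactly. We ask how much of this advantage survives when features change adversarially, noise blurs the scenarios together, and the learner is never told which scenario occurred.

Our contributions are as follows.

- We give a safe algorithm whose regret is governed by two explicit quantities of the forecasts (Theorem 1). Its analysis rests on a new inequality between mean rewards and Hellinger distances (Lemma 3).
- We prove a lower bound for every class of forecasts (Theorem 2). Up to logarithms, it matches the first term of the upper bound, and it matches the second within a factor $d^2$.
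- We show that expected features can give regret $\Omega(d\sqrt T)$ where $\tilde O(d^2)$ is achievable (Proposition 4).
- Under a standard hardness assumption, we show that polynomial-time learners cannot improve the worst-case rate $d\sqrt T$, even for noiseless forecasts with $O(d\log d)$ equally likely scenarios (Theorem 3).

Section II formulates the problem and Section III reviews related work. Sections IV and V give the algorithm and its analysis. Sections VI and VII prove the statistical and computational lower bounds, and Section VIII concludes.

## II. Notations and Problem Formulation

Let $\mathcal X$ be a finite action set of any size, $\mathcal C$ a standard Borel context set, and $\mathcal M$ a nonempty class of distributions on $\mathcal C$. We call these distributions *forecasts* and their atoms *scenarios*.

In round $t$, an adversary who knows the parameter $\theta^\star\in\mathbb R^d$ and the past announces a forecast $\mu_t\in\mathcal M$, a feature map $\phi_t:\mathcal X\times\mathcal C\to\mathbb R^d$, and a baseline action $b_t$. The learner picks $x_t$. A fresh context $c_t\sim\mu_t$ is drawn and never revealed. The learner observes

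$$y_t=r_t(x_t,c_t)+\eta_t,\qquad r_t(x,c)=\langle\theta^\star,\phi_t(x,c)\rangle .$$

Letting $\phi_t$ vary only relabels the model of [1], [2], since the context may include a coordinate on which the forecast is deterministic. The *expected features* are $\psi_t(x)=\mathbb E_{c\sim\mu_t}\phi_t(x,c)$.

**Assumption 1.** Given everything up to the choice of $x_t$, the noise $\eta_t$ is $\sigma$-subGaussian, where $\sigma\in[0,1]$ is known.

**Assumption 2.** $\|\theta^\star\|_2\le A$, $\|\phi_t(x,c)\|_2\le D$ and $r_t(x,c)\in[0,1]$, where $A,D>0$ are known.

**Assumption 3.** $\langle\theta^\star,\psi_t(b_t)\rangle\ge r_\ell$ for a known $r_\ell>0$.

The learner minimizes the pseudo-regret

$$R_T=\sum_{t=1}^T\Big(\max_x\langle\theta^\star,\psi_t(x)\rangle-\langle\theta^\star,\psi_t(x_t)\rangle\Big),$$

which has the same expectation as the regret in [1]. For a given $\alpha\in(0,1)$, it must satisfy the following constraint at the *realized* contexts:

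$$\sum_{i\le t}r_i(x_i,c_i)\ge(1-\alpha)\sum_{i\le t}r_i(b_i,c_i)\quad\text{for all }t\le T.\tag{1}$$

**Complexity of a forecast.** Let $\tau=\tau(\mu)=1-\max_c\mu(\{c\})$. A *gap* of $\mu$ is a positive number of the form $\mu(E)-\mu(F)$ for events $E,F$. For real $n\ge1$, define

$$m_n(\mu)=\#\{c:\mu(\{c\})>\sqrt{\tau/n}\},$$

$$\nu_n(\mu)=\sigma+\sqrt\tau\,\min\{1,\sigma m_n(\mu)\},\qquad G_n(\mu)=1+\sup_{\text{gaps }g}\min\{ng,\ \tau/g\}.$$

We write $\nu_n$ and $G_n$ for the suprema over $\mathcal M$. Roughly, $\nu_n$ is the noise created by overlapping scenarios, and $G_n$ is the cost of confusing two events of nearly equal probability. Exact ties are not gaps and contribute nothing.

Throughout, $d\ge2$, $T\ge d^2$, $\delta\in(0,1)$ and $L=\log((2+AD)T/\delta)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. The squared Hellinger distance is $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and we use $\mathrm{TV}^2\le H^2\le\chi^2$.

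## III. Related Work

Linear bandits with unit noise have regret $\tilde\Theta(d\sqrt T)$ [3], [4]. Kirschner and Krause [2] extended the upper bound to hidden contexts, with noise parameter $\sqrt{4+\sigma^2}$. Forecasts with equally likely scenarios already appear in their recommendation experiment, which uses the empirical distribution of similar users.

The best general guarantee we know comes from running a variance-adaptive algorithm [5] on expected features. It gives $\tilde O\big(d(\sum_t\operatorname{Var}y_t)^{1/2}+d\big)$, with conditional variances that include the variation between scenarios. This is optimal in terms of variances alone [6]. We go below it by using the whole forecast. Bounded or polylogarithmic regret is known in other models, such as known optimal value and gap [7] or vanishing noise [8].

Conservative constraints were introduced in [9], extended to linear bandits in [10], and studied further in [11], [12]. We enforce (1) by first accumulating a budget, as in [9], [11]. We claim neither novelty nor optimality for the resulting safety term.

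Several of our tools are borrowed. Estimation by pairwise tests is due to Le Cam and Birgé [13], [14]. Hellinger moduli govern both functional estimation [15] and interactive learning [16]. The weights in Lemma 4 follow [17], and the lower bounds use Assouad's method. Noisy parities were used in [18] to prove hardness for latent-variable models. The new steps are the explicit modulus for an arbitrary forecast, the instances that attain it, and the multiscale reduction of Section VII.

## IV. Solution Approach: Optimism with Distributional Tests

The algorithm rejects a parameter when another parameter better explains the *distribution* of the rewards. Set

$$\zeta=\frac{\delta}{6T^2},\qquad \lambda=\sqrt{2\log(2/\zeta^2)},\qquad \rho=\lambda\sigma+2\zeta .$$

For a forecast $\mu$ and a function $a:\mathcal C\to[-1,2]$, consider the $\zeta\mathbb Z$-valued random variables $Y$ that can be coupled with $c\sim\mu$ so that

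$$|Y-a(c)|\le\rho\ \text{ almost surely},\qquad |\mathbb EY-\mathbb E_\mu a|\le3\zeta.\tag{2}$$

Let $\mathcal Q(\mu,a)$ be the closure of the set of their laws. It is a nonempty compact convex set of distributions on a fixed finite grid.

**Lemma 1** (cf. [13], [14]). *Let $\mathcal Q,\mathcal Q'$ be nonempty compact convex sets of distributions on a finite set, and let $H=\min_{P\in\mathcal Q,P'\in\mathcal Q'}H(P,P')$. There is a function $f$ with*

$$\sup_{P\in\mathcal Q}\mathbb E_Pe^{-f}\le e^{-H^2/4},\qquad \sup_{P'\in\mathcal Q'}\mathbb E_{P'}e^{f}\le e^{-H^2/4}.$$

*Proof.* If $H=0$, take $f=0$. Otherwise, $\mathbb E_Pe^{-f}+\mathbb E_{P'}e^f$ is convex in $f$ and linear in $(P,P')$, and its infimum over $f$ is $2-H^2(P,P')$. By Sion's minimax theorem, some $f$ makes the two suprema sum to at most $2-H^2/2$. Adding a constant to $f$ makes both equal to their geometric mean, which is at most $1-H^2/4$. ∎

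**Construction of the confidence set.** Let $\mathcal N$ be a $(\zeta/D)$-net of the ball of radius $A$, with $|\mathcal N|\le(1+2AD/\zeta)^d$. Let $\mathcal N_t$ consist of the net points whose predicted rewards lie in $[-1,2]$ for all actions, contexts and rounds up to $t$.

For $\theta,\theta'\in\mathcal N_t$, apply Lemma 1 to $\mathcal Q(\mu_t,\langle\theta,\phi_t(x_t,\cdot)\rangle)$ and the corresponding set for $\theta'$. Call the distance $H_t(\theta,\theta')$ and the function $f_t^{\theta,\theta'}$, extended by zero off the grid. Choose these functions so that $f_t^{\theta',\theta}=-f_t^{\theta,\theta'}$.

Let $\hat y_t$ be $y_t$ rounded to $\zeta\mathbb Z$. Put $\beta=\log(3|\mathcal N|/\delta)$ and $N=\lceil C_0L^3d^2/(\alpha r_\ell)^2\rceil$ for a large universal constant $C_0$. Define

$$\mathcal B_t=\Big\{\theta\in\mathcal N_t:\ \sum_{N<i<t}f_i^{\theta,\theta'}(\hat y_i)\ge-\beta\ \text{ for all }\theta'\in\mathcal N_t\Big\}.$$

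**Algorithm 1.** For $t=1,\dots,T$:

1. Observe $\mu_t,\phi_t,b_t$ and form $\mathcal B_t$.
2. If $t\le N$ or $\mathcal B_t=\emptyset$, play $x_t=b_t$.
3. Otherwise, find $(x_t,\theta_t)\in\arg\max_{(x,\theta)\in\mathcal X\times\mathcal B_t}\langle\theta,\psi_t(x)\rangle$ and play $x_t$.
4. Observe $y_t$.

The algorithm does not need to know $\mathcal M$. Its running time is exponential in $d$, a point we return to in Section VII. Let $\theta^\circ\in\mathcal N$ be nearest to $\theta^\star$.

**Proposition 1.** *With probability at least $1-2\delta/3$, for all $N<t\le T$, we have $\theta^\circ\in\mathcal B_t$ and*

$$\sum_{N<i<t}H_i^2(\theta^\circ,\theta)\le8\beta\quad\text{for all }\theta\in\mathcal B_t.$$

*Proof.* The point $\theta^\circ$ predicts every reward to within $\zeta$, so it lies in every $\mathcal N_t$. Let $\bar\eta_i=\eta_i\mathbf 1\{|\eta_i|\le\lambda\sigma\}$. Conditionally on the past and $x_i$, we have $\mathbb P(\bar\eta_i\ne\eta_i)\le\zeta^2$, and hence $|\mathbb E\bar\eta_i|\le\sigma\zeta$ by Cauchy–Schwarz. So the rounding $\bar y_i$ of $r_i(x_i,c_i)+\bar\eta_i$ satisfies (2) for $\theta^\circ$.

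For each $\theta$, Lemma 1 now shows that

$$\exp\sum_{N<i<t}\Big(\tfrac14H_i^2(\theta^\circ,\theta)-f_i^{\theta^\circ,\theta}(\bar y_i)\Big)$$

is a supermartingale, which we freeze when $\theta$ leaves $\mathcal N_t$. By Ville's inequality and a union bound, all these processes stay below $e^\beta$ with probability at least $1-\delta/3$. Also $\bar y_i=\hat y_i$ for all $i$ with probability at least $1-\delta/3$. On both events, every $\theta\in\mathcal N_t$ satisfies

$$\sum_{N<i<t}f_i^{\theta^\circ,\theta}(\hat y_i)\ge\tfrac14\sum_{N<i<t}H_i^2(\theta^\circ,\theta)-\beta .$$

Thus $\theta^\circ\in\mathcal B_t$. If $\theta\in\mathcal B_t$, the left side is at most $\beta$ by antisymmetry. ∎

## V. Regret Analysis

We first show that statistically close reward laws have close means. We then convert this into a regret bound.

**Lemma 2.** *Suppose every atom in an event $R$ has mass at most $w$. For each $u\in[0,\mu(R)]$, some subset of $R$ has mass in $[u,u+w]$. In particular, $R$ splits into two parts, each of mass at least $(\mu(R)-w)/2$.*

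*Proof.* By Sierpiński's theorem, the nonatomic part of $R$ has subsets of every mass up to its own. For larger $u<\mu(R)$, add atoms to it one at a time until the mass reaches $u$. For $u=\mu(R)$, take $R$. ∎

**Lemma 3.** *Let $P\in\mathcal Q(\mu,a)$, $P'\in\mathcal Q(\mu,a')$ and $H=H(P,P')$. Then*

$$|\mathbb E_\mu a-\mathbb E_\mu a'|\lesssim\sqrt L\,\Big(\nu_T(\mu)H+G_T(\mu)\big(H^2+1/T\big)\Big).\tag{3}$$

*The left side is also at most $O(\sqrt L)H+1/T$.*

*Proof.* By continuity, assume that both laws arise from couplings as in (2). Let $e(u)$ be the absolute difference of their distribution functions. It vanishes outside $I=[-1-\rho,2+\rho]$, where $|I|\lesssim\sqrt L$, and

$$|\mathbb E_\mu a-\mathbb E_\mu a'|\le\int_Ie(u)\,du+6\zeta .$$

Since $e\le H$, the last claim follows. We now prove (3), writing $G=G_T(\mu)$.

Let $U_0$ be the closed interval of radius $\rho$ around the value of $a$ at a heaviest atom, or the empty set if $\mu$ has no atoms. Then $\int_{U_0}e\le2\rho H$. For $u\notin U_0$, one of $(-\infty,u]$ and $(u,\infty)$ has $P$-probability at most $\tau$. Every event $E$ satisfies $|\sqrt{P(E)}-\sqrt{P'(E)}|\le H$, so

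$$e(u)\le2H\sqrt\tau+H^2\qquad(u\notin U_0).\tag{4}$$

*Case 1: $\sqrt{\tau T}\le2G$.* The right side of (4) is at most $4GH/\sqrt T+H^2\le3G(H^2+1/T)$. Integrating gives (3).

*Case 2: $\sqrt{\tau T}>2G$.* Put $\gamma=\sqrt{\tau/T}$. By the definition of $G$, every gap $g$ satisfies

$$g\le G/T<\gamma/2\qquad\text{or}\qquad g\ge\tau/G>2\gamma.\tag{5}$$

Call an atom *heavy* if its mass exceeds $\gamma$. If the complement of the heavy atoms had mass at least $\gamma/2$, Lemma 2 would give an event of mass in $[\gamma/2,3\gamma/2]$, contradicting (5). So this complement has mass below $\gamma/2$, and hence at most $G/T$ by (5).

Let $U$ be the set of points within $\rho$ of $a(c)$ or $a'(c)$ for some heavy atom $c$. Then $|U|\le\min\{4\rho\,m_T(\mu),|I|\}$. For $u\notin U$, the noise cannot move the reward of a heavy atom across $u$. Hence $e(u)$ is within $G/T$ of zero or of a gap. By (5),

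$$e(u)\le 2G/T\qquad\text{or}\qquad e(u)\ge\tau/G-G/T\ge3\tau/(4G).$$

In the second case, if also $u\notin U_0$, then (4) gives

$$e(u)\le2H\sqrt{4Ge(u)/3}+H^2\le\tfrac12e(u)+\tfrac83GH^2+H^2,$$

so $e(u)\le8GH^2$. Using (4) on $U\setminus U_0$, we obtain

$$\int_Ie\le2\rho H+2H\sqrt\tau\,|U|+|I|\,(9GH^2+2G/T).$$

Substitute $\rho=\lambda\sigma+2\zeta$. Since $m_T(\mu)\sqrt\tau\le\sqrt T$, the terms involving $\zeta$ are $O(1/T)$, and (3) follows. ∎

**Proposition 2** ([3, Lemmas 10 and 11]). *If $V_1=\lambda_0I_d$ with $\lambda_0>0$, $V_{t+1}=V_t+v_tv_t^\top$ and $\|v_t\|_2\le D_0$, then*

$$\sum_{t\le n}\min\{1,\|v_t\|^2_{V_t^{-1}}\}\le2d\log\big(1+nD_0^2/(\lambda_0d)\big).$$

**Lemma 4.** *Let $n\le T$, $\nu\ge1/T$, $G>0$ and $B\ge1$. Suppose $\|\psi_t\|_2\le D$ and $\|w_t\|_2\le2A$ for $t\le n$. Suppose also that there are numbers $H_{i,t}\ge0$ with $\sum_{i<t}H_{i,t}^2\le B$ and*

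$$|\langle w_t,\psi_i\rangle|\le\nu H_{i,t}+G(H_{i,t}^2+1/T)\qquad(i<t).$$

*Then, with $\Gamma=2d\log(1+4A^2D^2T^3)$,*

$$\sum_{t\le n}\min\{1,|\langle w_t,\psi_t\rangle|\}\le4\nu\sqrt{B\Gamma n}+(4GB+1)\Gamma .$$

*Proof.* Set $V_1=I_d/(4A^2)$ and define recursively

$$q_t=\|\psi_t\|_{V_t^{-1}},\qquad\omega_t=\min\{\nu^{-2},(G\sqrt B\,q_t)^{-1}\},\qquad V_{t+1}=V_t+\omega_t\psi_t\psi_t^\top .$$

Fix $t$, and write $X=\|w_t\|_{V_t}$ and $\Delta_i=|\langle w_t,\psi_i\rangle|$. Then

$$X^2\le1+\sum_{i<t}\omega_i\Delta_i\,\nu H_{i,t}+\sum_{i<t}\omega_i\Delta_i\,G(H_{i,t}^2+1/T).$$

The first sum is at most $X\sqrt B$ by Cauchy–Schwarz and $\omega_i\nu^2\le1$. Since $\Delta_i\le Xq_i$, the second is at most $X(B+1)/\sqrt B\le2X\sqrt B$. Hence $X\le4\sqrt B$.

Put $z_t=\omega_tq_t^2$. The definition of $\omega_t$ gives $q_t\le\nu\sqrt{z_t}+G\sqrt B\,z_t$. With $\bar z_t=\min\{1,z_t\}$, it follows that

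$$\min\{1,|\langle w_t,\psi_t\rangle|\}\le4\nu\sqrt{B\bar z_t}+(4GB+1)\bar z_t .$$

Proposition 2 gives $\sum_t\bar z_t\le\Gamma$. Sum over $t$ and apply Cauchy–Schwarz. ∎

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies (1) and*

$$R_T\lesssim L^{3/2}\,d\,\nu_{T/d^2}\sqrt T+L^{5/2}d^2G_T+\frac{L^3d^2}{(\alpha r_\ell)^2}.$$

*Proof.* Work on the event of Proposition 1. The first $N$ rounds cost at most $N$. By optimism, a later round costs at most

$$\min\{1,|\langle\theta_t-\theta^\circ,\psi_t(x_t)\rangle|\}+2\zeta .$$

By (3), Lemma 4 applies to these rounds with $w_t=\theta_t-\theta^\circ$, $B=8\beta$, $\nu=O(\sqrt L)\nu_T+1/T$ and $G=O(\sqrt L)G_T$. Since $B,\Gamma\lesssim dL$, this gives the stated bound with $\nu_T$ in place of $\nu_{T/d^2}$.

If $m_T(\mu)\ne m_{T/d^2}(\mu)$, some atom has mass in $(\sqrt{\tau/T},d\sqrt{\tau/T}]$. This mass is a gap, so $G_T(\mu)\ge\sqrt{\tau T}/d$. Hence in all cases $\nu_T\sqrt T\le\nu_{T/d^2}\sqrt T+dG_T$, which proves the regret bound.

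Constraint (1) is immediate for $t\le N$. For $t>N$, apply Lemma 4 with the last claim of Lemma 3. The regret of rounds $N+1,\dots,t$ is then $O(L^{3/2}d\sqrt t+d^2L^2)$. It is also at most $t$, so it is $O(L^{3/2}d\sqrt t)$.

The variable $Z_i=r_i(x_i,c_i)-(1-\alpha)r_i(b_i,c_i)$ lies in $[-1,1]$. Its conditional mean is at least $\alpha r_\ell$ for $i\le N$, and at least $\alpha r_\ell$ minus the regret of round $i$ afterwards. By the Azuma–Hoeffding inequality, outside a further event of probability $\delta/3$,

$$\sum_{i\le t}Z_i\ge\alpha r_\ell t-O(L^{3/2}d\sqrt t)-\sqrt{2t\log(3T/\delta)}\quad\text{for all }t\le T.$$

This is nonnegative for $t>N$ when $C_0$ is large enough. ∎

## VI. Lower Bound Analysis

All lower bounds hold whether or not the learner is safe. In our instances $\theta^\star\in\{1\}\times\{\pm1\}^{d-1}$, and rewards lie in $[0,1]$ for every choice of signs. So Assumption 2 holds with $A=\sqrt d$ and $D=1$.

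We omit the baseline. To include one, replace each observation $y$ by $(1+y)/2$ and add a baseline action with constant reward $1/2$. This action is uninformative and no better than any other, so only constants change. In this section $p=d-1$, except in Lemma 5, where $p\geq 1$ is arbitrary.

**Lemma 5.** *Suppose action $x\in\{\pm1\}^p$ yields a fresh observation with law $P_{\vartheta,x}$ and mean $\mathrm{const}+\kappa\langle\vartheta,x\rangle$, where $\vartheta$ is uniform on $\{\pm1\}^p$ and $\kappa\ge0$. Suppose $H^2(P_{\vartheta,x},P_{\vartheta',x})\le1/(4n)$ whenever $\vartheta,\vartheta'$ differ in one coordinate. Then every learner has expected regret at least $\kappa pn/2$ in $n$ rounds.*

*Proof.* By induction on the rounds, the transcripts under neighboring parameters have Hellinger affinity at least $(1-1/(8n))^n\ge7/8$. Their total variation distance is therefore at most $1/2$. Hence $\mathbb P(x_{t,i}\ne\vartheta_i)\ge1/4$ for all $t$ and $i$. Each such error costs $2\kappa$. ∎

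**Theorem 2.** *For every class $\mathcal M$, every $\sigma\in[0,1]$ and every learner, some instance with an oblivious adversary has*

$$\mathbb ER_T\gtrsim d\,\nu_{T/d^2}\sqrt T+d\,G_{T/d}\ \ge\ d\,\nu_{T/d^2}\sqrt T+G_T .$$

*Proof.* The second inequality follows from the definition of $G_n$. For the first, it suffices to fix $\mu\in\mathcal M$ and obtain each term separately.

*Overlapping scenarios.* Assume $\sigma>0$, since otherwise the first term vanishes. Suppose events $E_1,\dots,E_K$ partition $\mathcal C$ and, for some $\omega>0$, their masses satisfy

$$w_1,w_K\ge\omega/3,\qquad w_j\ge\tfrac13d\sqrt{\omega/T}\ \text{ for all }j.\tag{6}$$

Put $h=\min\{\sigma,1/K\}$, $\epsilon=\frac1{24}\sqrt{\omega/T}$ and $u=\epsilon\langle\vartheta,x\rangle$, so that $|u|\le w_j/8$. When $c\in E_j$, let $y=jh$ with probability $\frac12+u/w_j$, and $y=(j-1)h$ otherwise. The conditional mean $(j-\frac12)h+uh/w_j$ is linear in $(1,\vartheta)$, and the noise is $\sigma$-subGaussian.

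In the marginal law of $y$, the dependence on $u$ cancels at every interior point. It remains only at $0$ and $Kh$, whose masses $w_1/2-u$ and $w_K/2+u$ are at least $\omega/8$. Neighboring parameters therefore give $\chi^2\le64\epsilon^2/\omega<1/(4T)$. The mean of $y$ is $\mathrm{const}+Khu$. By Lemma 5,

$$\mathbb ER_T\gtrsim d\min\{1,K\sigma\}\sqrt{\omega T}.$$

Taking $K=\omega=1$ gives $\sigma d\sqrt T$, which suffices if $m:=m_{T/d^2}(\mu)\le3$.

If $m\ge4$, take as interior cells the $\lfloor m/4\rfloor$ lightest of the $m$ counted atoms. Their total mass is at most $\tau\lfloor m/4\rfloor/(m-1)\le\tau/3$. Lemma 2 with $w=1-\tau$ splits the rest into two end cells, each of mass at least $\tau/3$. Since $m\ge2$ implies $\tau>d\sqrt{\tau/T}$, condition (6) holds with $\omega=\tau$ and $K\ge m/4$. This proves the first term.

*Near ties.* Let $g=\mu(E)-\mu(F)$ be a gap, where we may take $E,F$ disjoint. Assume first that $g\le\tau/2$ and $32g^2\le\tau$. Use $p$ blocks of

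$$n=\big\lfloor\min\{T/d,\ \tau/(32g^2)\}\big\rfloor\ge1$$

rounds, with no noise and two actions $x=\pm1$. In block $i$, the reward is $(1+\vartheta_ix)/2$ on $E$ and $(1-\vartheta_ix)/2$ on $F$. Split $R=\mathcal C\setminus(E\cup F)$ by Lemma 2, and pay $0$ on one part and $1$ on the other.

The observation is Bernoulli with mean $\mathrm{const}+g\vartheta_ix/2$. Each of its values has probability at least

$$\mu(F)+\tfrac12(\mu(R)-1+\tau)=\tfrac12(\tau-g)\ge\tau/4 .$$

Thus $\chi^2\le8g^2/\tau\le1/(4n)$. Earlier blocks are independent of $\vartheta_i$, so Lemma 5 applies to each block. The total regret is at least $pgn/4\gtrsim d\min\{gT/d,\tau/g\}$.

Every other gap has $\tau/g\le32$, so it remains to prove $\mathbb ER_T\gtrsim d$. For this, pay $(1+\vartheta_ix)/2$ in round $i\le p$, whatever the context. ∎

The noise in the first construction depends on the parameter. The next result shows that amplification also occurs with i.i.d. Gaussian noise.

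**Proposition 3.** *Let $\mu$ be uniform on $m$ scenarios, with $m$ larger than a universal constant. Let the noise be i.i.d. $N(0,\sigma^2)$, with $0<m\sigma\le1$ and $T\ge d^2m^4$. Every learner has $\mathbb ER_T\gtrsim dm\sigma\sqrt{T/\log m}$ on some instance.*

*Proof.* Measure rewards in units of $\sigma$. Put $h=(\log m)^{-1/2}$, $W=mh$ and $v(y)=\max\{0,1-|4y/W-2|\}$. Scenario $j\in\{1,\dots,m\}$ pays $a_j=jh+uv(jh)$, where $u=\epsilon\langle\vartheta,x\rangle$ and $\epsilon=\epsilon_0W/\sqrt T$ for a small constant $\epsilon_0$. Then $|u|\le1/W$.

Let $\varphi$ be the standard normal density. The observation has density $P_u(y)=\frac1m\sum_j\varphi(y-a_j)$, and

$$\partial_uP_u(y)=-\frac1m\sum_{j\in\mathbb Z}v(jh)\varphi'(y-a_j).$$

The function $v$ is $4/W$-Lipschitz. So replacing $a_j$ by $jh$ and $v(jh)$ by $v(y)$ changes the sum by $O(1/(hW))$. Poisson summation gives

$$\sum_{j\in\mathbb Z}\varphi'(y-jh)=O(h^{-2}e^{-2\pi^2/h^2})=O(1/m).$$

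Hence $|\partial_uP_u|\lesssim W^{-2}$.

On $[0,W]$ we have $P_u\gtrsim1/W$, so this interval contributes $O(W^{-2})$ to the Fisher information. Outside it, Cauchy–Schwarz gives

$$(\partial_uP_u)^2/P_u\le\frac1m\sum_jv(jh)^2(y-a_j)^2\varphi(y-a_j).$$

Each nonzero term has $|y-a_j|\ge W/4-1$, so this part also contributes $O(W^{-2})$. Neighboring parameters thus have $H^2\lesssim\epsilon^2/W^2$, which is at most $1/(4T)$ for small $\epsilon_0$. Since $\frac1m\sum_jv(jh)\gtrsim1$, Lemma 5 applies with $\kappa\gtrsim\sigma\epsilon$ in the original units. ∎

**Proposition 4.** *With two equally likely scenarios and no noise, every learner that sees $(\mu_t,\phi_t)$ only through $\psi_t$ has $\mathbb ER_T\gtrsim d\sqrt T$ on some instance.*

*Proof.* Let the scenarios pay $\frac12+\kappa\langle\vartheta,x\rangle\pm Z_t$, where $\kappa=1/(8\pi\sqrt T)$. The adversary draws the $Z_t$ independently with density $4\cos^2(2\pi z)$ on $[-\frac14,\frac14]$. The expected features do not depend on $Z_t$, so the learner faces additive noise with this density. The derivative of its square root has squared $L^2$ norm $4\pi^2$. A shift by $2\kappa$ therefore gives $H^2\le16\pi^2\kappa^2=1/(4T)$. Apply Lemma 5. ∎

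Evaluating $\nu$ and $G$ in Theorems 1 and 2, with $\delta=1/T$, gives the following.

**Corollary 1.** *Fix $\alpha$ and $r_\ell\le1/2$, and let $A=\sqrt d$, $D=1$. Up to logarithmic factors, the minimax regret of learners that satisfy (1) with probability at least $1-1/T$ obeys these bounds.*

| Forecasts | Lower bound | Upper bound |
|---|---|---|
| Point masses (observed contexts) | $\sigma d\sqrt T+d$ | $\sigma d\sqrt T+d^2$ |
| $m\ge2$ equally likely scenarios, $T\ge d^2m^2$ | $d\min\{1,m\sigma\}\sqrt T+dm$ | $d\min\{1,m\sigma\}\sqrt T+d^2m$ |
| Any fixed forecast with $m$ support points, $\sigma>0$, $T$ large | $d(\sigma+\sqrt\tau\min\{1,m\sigma\})\sqrt T$ | the same |
| Any class, $\sigma=0$ | $G_T$ | $d^2G_T$ |

*Moreover, two scenarios with probabilities $\frac12\pm\frac14\sqrt{d/T}$ force regret $\Omega(\sqrt{dT})$ when $\sigma=0$.*

The constant price asserted in [1] thus fails in general. Without noise, the price is polylogarithmic in $T$ exactly when $G_T$ is. This holds, for example, when all probabilities are multiples of $1/q$ for a fixed $q$, since then $G_T\le1+q$.

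## VII. Computational Analysis

We now show that the guarantee of Theorem 1 is out of reach in polynomial time. We use the noisy XOR assumption, also called sparse learning parity with noise [19], [20]. See [21] for a survey of the evidence for it.

**Assumption 4.** For every $b$ there is $k\ge3$ such that polynomial-size circuits distinguish the following distributions with advantage $o(1)$. Each consists of $n^b$ samples $(S,l)$, where the sets $S$ are independent uniform $k$-subsets of $\{1,\dots,n\}$.

- *Planted labels:* for one uniform $s\in\{\pm1\}^n$, each label $l$ equals $\prod_{q\in S}s_q$, flipped independently with probability $1/10$.
- *Random labels:* the labels are independent uniform signs.

**Theorem 3.** *Under Assumption 4, for every integer $b\ge2$ there are $C_b,c_b>0$ with the following property. Let $T=d^b$ and $1\le p=p(d)\le d/2$. For every polynomial-time learner and all large $d$, there is an instance with no noise, action set $\{\pm1\}^p$, an oblivious adversary, and at most $C_b\,p\log d$ equally likely scenarios, on which*

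$$\mathbb ER_T\ge c_b\,p\sqrt T .$$

At a fixed safety level, Algorithm 1 has regret $\tilde O(d^2p)$ on these instances. For $p=\lfloor d/2\rfloor$, the gap is between $\tilde O(d^3)$ and $\Omega(d\sqrt T)$. For $p=1$, a gap already appears with two actions and $O(\log d)$ scenarios.

The idea is as follows. Shifting one scenario by a tiny amount is easy to detect without noise. We add scenarios that, to a polynomial-time observer, cancel the shift at its own scale and reproduce it at twice the scale with half the mass. After $O(\log T)$ steps, only a faint change of probabilities remains.

*Proof.* Take $k$ from Assumption 4 with exponent $b+2$. Constants in this proof depend on $k$. Let $n=d-1-p$ and $\theta^\star=(1,\vartheta,s)$, with $\vartheta\in\{\pm1\}^p$ and $s\in\{\pm1\}^n$ uniform. Here $\delta_y$ denotes the point mass at $y$.

*Step 1: changing scale.* For an integer $J\ge1$ chosen below, put $h_j=2^{j-J}/(4k)$ for $0\le j\le J$. Let $\Lambda_j$ be the unique signed measure on $h_j\{-k,\dots,k\}$ such that

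$$\int f\,d\Lambda_j=\tfrac12\big(f(h_0)-f(-h_0)\big)$$

for all polynomials $f$ of degree at most $2k$. Its mass at $ih_j$ is $\frac12(\mathcal L_i(2^{-j})-\mathcal L_i(-2^{-j}))$, where $\mathcal L_i$ are the Lagrange polynomials of $\{-k,\dots,k\}$. So $\Lambda_j$ is odd under reflection, its masses are $O(2^{-j})$, and $\Lambda_0=\frac12(\delta_{h_0}-\delta_{-h_0})$.

For $o\in\mathcal O=\{-3k/2,-3k/2+1,\dots,3k/2\}$, define the $k$th difference

$$\nabla_{j,o}=\sum_{w\in\{\pm1\}^k}\Big(\prod_qw_q\Big)\,\delta_{h_j(o+\frac12\sum_qw_q)} .$$

These $3k+1$ measures have distinct leftmost points, so they are linearly independent. By dimension counting, they form a basis of the signed measures on $h_j\{-2k,\dots,2k\}$ that annihilate polynomials of degree below $k$. Hence, for $j<J$,

$$\Lambda_{j+1}-\Lambda_j=\sum_{o\in\mathcal O}a_{j,o}\nabla_{j,o},\qquad|a_{j,o}|\le M/2,\tag{7}$$

where the integer $M$ depends only on $k$.

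*Step 2: the instance.* The adversary generates the features independently in each round. Each scenario pays $\frac12$ plus a *value*, and there are three kinds.

- *Signals.* For each $i\le p$, one scenario has value $x_i\vartheta_ih_0$.
- *Gadgets.* For each $i\le p$, $0\le j<J$ and $o\in\mathcal O$, draw a uniform $k$-set $S$. Let $\chi=\prod_{q\in S}s_q$ and $\xi=\vartheta_ia_{j,o}/M\in[-\frac12,\frac12]$. Draw a sign $z$ with mean $\xi\chi$. For each $\varepsilon\in\{\pm1\}^S$, include $M(2+z\prod_q\varepsilon_q)$ scenarios with value $x_ih_j(o+\frac12\sum_{q\in S}\varepsilon_qs_q)$.
- *Anchors.* The first two kinds give $m_0=p(1+J(3k+1)M2^{k+1})$ scenarios. Add $m_0$ scenarios with each constant value in $h_J\{-k,\dots,k\}$.

There are $m=(2k+2)m_0$ scenarios, all equally likely. Every reward is linear in $\theta^\star$ and lies in $[\frac14,\frac34]$. The pairs $(S,z)$ describe the feature map, and they are announced to the learner. The gadget and anchor values sum to zero, so the expected reward is $\frac12+\kappa\langle\vartheta,x\rangle$ with $\kappa=h_0/m$.

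*Step 3: simulation without $s$.* Pick a uniform scenario of a gadget and put $w=(\varepsilon_qs_q)_{q\in S}$. Its value is determined by $x_i$ and $w$. Given $S$, $s$ and $\vartheta$, the pair $(z,w)$ has law

$$K_\chi(z,w)=\frac{1+\xi z\chi}{2}\cdot\frac{2+z\chi\prod_qw_q}{2^{k+1}} .$$

Flipping $\chi$ changes each factor by a ratio of at most $3$. Therefore $\frac98K_l-\frac18K_{-l}$ is a probability distribution for $l=\pm1$.

The simulator draws $\vartheta$ itself. For each gadget in each round, it takes a fresh sample $(S,l)$, draws $(z,w)$ from $\frac98K_l-\frac18K_{-l}$, and announces $(S,z)$. After the learner acts, it picks a uniform index in $\{1,\dots,m\}$. If the index lies in a gadget, it uses the value given by that gadget's $w$. Otherwise it uses the signal or anchor value.

Planted labels have mean $\frac45\chi$, so $(z,w)$ then has law exactly $K_\chi$. With planted labels, the simulation is therefore the instance of Step 2.

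*Step 4: random labels.* With random labels, $(z,w)$ has law

$$\tfrac12(K_++K_-)(z,w)=\frac12\cdot\frac{2+\xi\prod_qw_q}{2^{k+1}} .$$

The announcements are now independent of $\vartheta$ and of all the $w$'s. They serve only as private randomness for the learner.

Consider $m$ times the law of the value, and collect the terms that depend on $\vartheta_i$. The signal contributes $x_i\vartheta_i\Lambda_0$. By (7) and oddness, the gadgets contribute $x_i\vartheta_i(\Lambda_J-\Lambda_0)$. Hence the value has law

$$Q_x+\frac{\langle\vartheta,x\rangle}{m}\Lambda_J ,$$

where $Q_x$ does not depend on $\vartheta$. Its mean is still $\kappa\langle\vartheta,x\rangle$. The anchors give each support point of $\Lambda_J$ probability at least $1/(2k+2)$. So neighboring sign vectors satisfy $H^2\le C_k(2^Jm)^{-2}$ for a constant $C_k$.

Let $J$ be the least positive integer for which this is at most $1/(4T)$. The quantity $2^Jm$ is $O(p)=O(\sqrt T)$ at $J=1$, and it grows by a factor between $2$ and $4$ at each step. Thus

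$$2^Jm=O(\sqrt T),\qquad m=O(p\log T),\qquad\kappa=\frac1{4k2^Jm}=\Omega(T^{-1/2}).$$

By Lemma 5, the quantity $R=\kappa\sum_t(p-\langle\vartheta,x_t\rangle)$ has expectation at least $\kappa pT/2$ with random labels.

*Step 5: the distinguisher.* Run the simulation and accept with probability $R/(2\kappa pT)\in[0,1]$. This uses $TpJ(3k+1)\le n^{b+2}$ samples for large $d$. All probabilities are rationals with $O(\log d)$ bits, so the procedure runs in polynomial time with exponentially small sampling error.

With random labels, it accepts with probability at least $1/4$. By Assumption 4, it accepts planted labels with probability at least $1/8$ for large $d$. With planted labels, $R$ is the learner's regret. Its expectation is therefore at least $\kappa pT/4=\Omega(p\sqrt T)$. Some fixed parameter and feature sequence attain at least this average. ∎

## VIII. Conclusion

Hidden contexts are costly for two reasons: overlapping scenarios amplify the noise, and events of nearly equal probability can be confused. Our bounds show that these two effects determine the minimax regret for every class of forecasts, up to logarithms and a factor of at most $d^2$ in the second term. Safety at the realized contexts adds a term polylogarithmic in the horizon. The optimal regret can be far below that of expected features, but under the noisy XOR assumption it cannot in general be attained in polynomial time.

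We leave open the exact dependence of the second term on $d$, and the best polynomial-time regret when the number of scenarios is bounded.
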